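# Optimal Variable Selection in Smoothed Quantile Regression for Highly Correlated Data without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the signal strength needed for variable selection in sparse quantile regression when the covariates follow a factor model and may have no finite mean. Let $\xi_j$ be the idiosyncratic component of covariate $j$, and let $r_j$ solve $nE\min(1,r_j^2\xi_j^2)=\log p$. We construct an estimator, based on two convex programs, that selects no inactive covariate and estimates coefficient $j$ within a constant multiple of $r_j$. It needs $n\gtrsim s\log p$ observations and no irrepresentable condition. It is not given the sparsity $s$, the number of factors, or the tail indices. Under finite variance, $r_j\asymp\sqrt{\log p/n}$. For tail index $\alpha<2$, $r_j\asymp(\log p/n)^{1/\alpha}$, which is polynomially smaller than the signal strength required by existing results. In that case, the noise may be heteroscedastic and the idiosyncratic components dependent. A matching lower bound holds for every admissible design law, and the sample size is also of optimal order.

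**Keywords:** quantile regression; latent factor model; infinite variance; variable selection; minimax rate

**MSC:** 62H25; 62J07; 62C20

## 1. Introduction

Economic and financial panels often contain many series that move together and occasionally take extreme values. Common movements are usually described by the factor model

$$\mathbf x_i=\boldsymbol\Lambda\mathbf f_i+\boldsymbol\epsilon_i, \tag{1}$$

with latent factors $\mathbf f_i\in\mathbb R^k$, loadings $\boldsymbol\Lambda\in\mathbb R^{p\times k}$ and idiosyncratic components $\boldsymbol\epsilon_i\in\mathbb R^p$. Fan, Ke and Wang [2] used (1) to decorrelate the covariates before selection; see also [3].

Zhang, Wang and Tian [1] carried this idea over to quantile regression [4], using the smoothed loss of [5]. Their Theorem 1 shows that the resulting estimator, Farvsqr, has no false positives, and bounds its error in terms of the penalty level $\lambda$. It assumes a bounded design and an irrepresentable condition. It also requires $\lambda\lesssim s^{-2}$, which means $n\gtrsim s^4\log p$ when the score has its usual order $\sqrt{\log p/n}$. Wei et al. [6] later obtained the $\ell_2$ rate $s^{3/2}\sqrt{\log p\log n/n}$ in a factor-augmented quantile model with sub-Gaussian covariates. Without factors, Belloni and Chernozhukov [7] proved the $\ell_2$ rate $\sqrt{s\log p/n}$, and Tan, Wang and Zhou [8] proved selection consistency at signal strength $\sqrt{\log p/n}$.

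For heavy-tailed covariates, truncation [9,10] and robust gradients [11] aim to restore the light-tailed rates under moment conditions. Noiseless recovery under weak moments is studied in [12], and factor estimation under heavy tails in [13,14]. However, extreme covariates also carry information. In fixed dimension, M-estimators for autoregressions with tail index $\alpha<2$ converge at a rate of about $n^{-1/\alpha}$ [15]. In compressed sensing, Li and Zhang [16] chose stable designs with $\alpha$ near zero so that one large entry isolates one coefficient. To our knowledge, the selection threshold for noisy high-dimensional regression with infinite-variance covariates has not been determined, with or without factors.

The main contribution of this paper is to determine that threshold, covariate by covariate, and to attain it. Theorem 1 gives the conclusions of [1] for the slopes, with $\lambda$ replaced by $r_j$. One always has $r_j\lesssim\sqrt{\log p/n}$, and $r_j$ is of smaller order whenever $\xi_j$ has infinite variance. Theorem 2 shows that neither $r_j$ nor the sample size $s\log p$ can be improved in order.

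Several ingredients are borrowed. The truncation levels come from an equation of the type used for tuning-free Huber regression [17]. The factors are estimated by the penalized Huber program of d'Orsi et al. [18], which we analyze without symmetry and on a data-dependent set of rows. The last step inverts an instrumented quantile score, as in [19]. Our additions are to match the truncation level to the information in each column, to control the resulting bias when $s$ is of order $n/\log p$, and to use exceedances as instruments.

Section 2 gives the model, Section 3 the estimator, Section 4 the theorems, and Section 5 examples. All proofs are in Appendix A.

## 2. Quantile Regression and Approximate Factor Model

### 2.1. Notations

There are $3n$ observations, divided into blocks $I_1,I_2,I_3$ of size $n$. Put $\ell=\log p$. The subscript $-j$ deletes coordinate $j$. The operator, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. Let $\operatorname{clip}(u)=\max\{-1,\min(1,u)\}$. The Huber function is

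$$H(u)=\int_0^u\operatorname{clip}(v)\,dv=\max_{|v|\le1}(uv-v^2/2),$$

so that $|u|-1/2\le H(u)\le|u|$. A single constant $B\ge2$ appears in all assumptions.

### 2.2. Smoothed Quantile Regression

For $\tau\in(0,1)$, the model is

$$y_i=\beta_0^*+\mathbf x_i^{\mathrm T}\boldsymbol\beta^*+e_i,\qquad P(e_i\le0\mid\mathbf x_i)=\tau. \tag{2}$$

The support $S$ of $\boldsymbol\beta^*\in\mathbb R^p$ has at most $s$ elements, where $s\ge1$. The intercept is a nuisance parameter.

Let $\rho_\tau(u)=u(\tau-1\{u\le0\})$, and let $Z$ have a kernel density supported on $[-1,1]$. The smoothed loss and its score are

$$\mathcal L_h(u)=E\rho_\tau(u+hZ),\qquad \psi_h(u)=\tau-P(u+hZ\le0).$$

The bandwidth $h=0$ is allowed. The loss is convex, and $|\mathcal L_h-\rho_\tau|\le h$.

### 2.3. Approximate Factor Model

The factors are treated as deterministic. For random factors, all assumptions are read conditionally on them. Let $\boldsymbol\Lambda_j^{\mathrm T}$ be row $j$ of $\boldsymbol\Lambda$, and put $\mathbf g_i=(1,\mathbf f_i^{\mathrm T})^{\mathrm T}$ and $G=\{i:\|\mathbf f_i\|_2\le B\}$.

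**Assumption 1.** *We have $1\le k\le B$, $\max_j\|\boldsymbol\Lambda_j\|_2\le B$, $\lambda_{\min}(\boldsymbol\Lambda^{\mathrm T}\boldsymbol\Lambda/p)\ge1/B$, and*

$$\lambda_{\min}\Big(\frac1n\sum_{i\in G\cap I_m}\mathbf g_i\mathbf g_i^{\mathrm T}\Big)\ge\frac1B,\qquad m=1,2,3.$$

In particular, $|G\cap I_m|\ge n/B$. The factors outside $G$ are unrestricted. With consecutive blocks, the last condition eventually holds, for some $B$, for every stationary ergodic factor process whose marginal law is not supported on an affine hyperplane.

The vectors $\boldsymbol\epsilon_i$ have the common law of a vector $\boldsymbol\xi$. Define

$$V_j(u)=E\min(1,\xi_j^2/u^2),\qquad u>0,$$

and define the rate $r_j$ by

$$V_j(1/r_j)=\ell/n. \tag{3}$$

Under the assumptions below, this equation has a unique solution; see Appendix A.1.

## 3. Factor-Adjusted Regularized Variable Selection

### 3.1. Methodology

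The estimator uses positive constants $c_0,c_1,c_2,C_1,C_2,M,\kappa,A$. Put $q=A\ell/n$ and $\nu=\sqrt A\,\ell$.

**Step 1. Remove rows with extreme factors.** Define

$$R=\{i:\#\{l:|x_{il}|>M\}\le c_0p\},\qquad R_j=\{i:\#\{l\ne j:|x_{il}|>M\}\le c_0p-1\}.$$

Then $R_j\subseteq R$, and membership in $R_j$ does not depend on column $j$.

**Step 2. Calibrate each column.** Let $t_j$ be the smallest $t\in\{1,2,4,\dots\}$ such that

$$\sum_{i\in R\cap I_1}\min(1,x_{ij}^2/t^2)\le A\ell. \tag{4}$$

Call $j$ *flagged* if $\#\{i\in R\cap I_1:|x_{ij}|>3t_j\}\ge c_1A\ell$. Put

$$z_{i0}=\sqrt q,\qquad z_{ij}=(x_{ij}/t_j)1\{|x_{ij}|\le t_j\},\qquad v_{ij}=\operatorname{clip}(x_{ij}/t_j).$$

**Step 3. Compute a pilot estimator.** Let

$$\tilde{\boldsymbol\theta}\in\operatorname*{argmin}_{\boldsymbol\theta\in\mathbb R^{p+1}}\ \sum_{i\in R\cap I_2}\mathcal L_h(y_i-\mathbf z_i^{\mathrm T}\boldsymbol\theta)+C_1\nu\sum_{j=1}^p|\theta_j|,\qquad \tilde\beta_j=\tilde\theta_j/t_j. \tag{5}$$

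**Step 4. Construct instruments.** Let

$$\hat{\mathbf L}\in\operatorname*{argmin}_{\|\mathbf L\|_{\max}\le\kappa/4}\ \sum_{i\in R\cap I_3}\sum_{l=1}^p\kappa^2H\Big(\frac{x_{il}-L_{il}}\kappa\Big)+2C_2\sqrt{n+p}\,\|\mathbf L\|_*. \tag{6}$$

Restrict $\hat{\mathbf L}$ to the rows $J_j=R_j\cap I_3$ and center its columns. Let $\hat{\mathbf P}_j$ project onto the span of the constant vector and the left singular vectors of this matrix whose singular values exceed $(n\ell)^{1/4}\sqrt p$. With $\mathbf v_j=(v_{ij})_{i\in J_j}$, set

$$w_{ij}=\begin{cases}\operatorname{sign}(x_{ij})1\{|x_{ij}|>t_j\},&j\text{ flagged},\\ \{(\mathbf I-\hat{\mathbf P}_j)\mathbf v_j\}_i,&j\text{ not flagged}.\end{cases}$$

**Step 5. Invert the score and threshold.** Define

$$T_j(b)=\sum_{i\in J_j}w_{ij}\,\psi_h\Big(y_i-\sum_{0\le l\le p,\ l\ne j}\tilde\theta_lz_{il}-bx_{ij}\Big) \tag{7}$$

on the grid $\{\tilde\beta_j+m/t_j:m\in\mathbb Z,\ |m|\le\lceil c_2t_j\rceil\}$. If $T_j$ is positive at the left endpoint and nonpositive at the right endpoint, bisection finds a grid point $b_j$ with $T_j(b_j)>0\ge T_j(b_j+1/t_j)$. Otherwise, put $b_j=0$. The estimator is

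$$\hat\beta_j=b_j1\{|b_j|\ge2/t_j\}.$$

The computation consists of two convex programs, at most $p$ singular value decompositions, and $p$ bisections.

### 3.2. Selection of the Tuning Constants

The eight constants are fixed in Appendix A, with $A$ chosen last. They depend only on $B$. The method adapts to the individual tails through Step 2 and to the number of factors through Step 4. It does not use $s$.

## 4. Theoretical Analysis

**Assumption 2.** *The pairs $(\boldsymbol\epsilon_i,e_i)$ are independent. For every $j$ and every $u\ge B$,*

$$V_j(u)\le B\,E\big[(\xi_j/u)^21\{|\xi_j|\le u\}\big],\qquad \inf_{m\in\mathbb R}E\big[\min(1,|\xi_j-m|)\mid\boldsymbol\xi_{-j}\big]\ge1/B\quad a.s.$$

The first inequality is Feller's stochastic compactness condition [20]. It holds for every nondegenerate law with finite variance and every law in a stable domain of attraction, however small the index. The second inequality excludes degenerate components.

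**Assumption 3.** *The conditional distribution function $\Phi_i$ of $e_i$ given $\boldsymbol\epsilon_i$ satisfies $\Phi_i(u)-\Phi_i(u')\ge(u-u')/B$ for $-1\le u'\le u\le1$, almost surely.*

Call column $j$ *heavy* if

$$B^{-1}V_j(u)\le P(|\xi_j|>u\mid\boldsymbol\xi_{-j})\le BV_j(u)\quad\text{a.s., for all }u\ge B. \tag{8}$$

For independent components, this holds, with suitable $B$, when $P(|\xi_j|>u)\asymp u^{-\alpha}$ for some $\alpha\in(0,2)$.

**Assumption 4.** *At least one of the following holds.*

*(a) Every column is heavy.*

*(b) The coordinates of $\boldsymbol\xi$ are independent, and $\epsilon_{ij}$ is independent of $(\boldsymbol\epsilon_{i,-j},e_i)$ whenever column $j$ is not heavy.*

In both cases, the law of $e_i$ may depend on $i$, on the factors and on all heavy components, subject only to (2) and Assumption 3.

**Theorem 1.** *Suppose Assumptions 1–4 hold. There are tuning constants and constants $C_0,h_0>0$, depending only on $B$, with the following property. If*

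$$C_0\,s\log p\le n\le p\log p,\qquad 0\le h\le h_0,$$

*then, with probability at least $1-1/p$,*

$$\operatorname{supp}(\hat{\boldsymbol\beta})\subseteq S\qquad\text{and}\qquad|\hat\beta_j-\beta_j^*|\le C_0r_j\quad\text{for all }j.$$

*On this event,*

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\le C_0\max_{j\in S}r_j,\quad \|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le C_0\Big(\sum_{j\in S}r_j^2\Big)^{1/2},\quad \|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1\le C_0\sum_{j\in S}r_j,$$

*and $\operatorname{sign}(\hat{\boldsymbol\beta})=\operatorname{sign}(\boldsymbol\beta^*)$ if $|\beta_j^*|>C_0r_j$ for all $j\in S$.*

The lower bound below applies to each design law separately, even when the factors, the loadings and the law of $\boldsymbol\xi$ are known.

**Theorem 2.** *Fix factors, loadings and a law of $\boldsymbol\xi$ satisfying Assumptions 1 and 2. Let the $e_i$ be independent standard Cauchy variables, shifted to have $\tau$-quantile zero and independent of the design. There are $c,C>0$, depending only on $B$, such that the following hold when $p\ge C$, $n\ge C\log p$ and $k+1\le s\le\sqrt p$.*

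*(i) Let $\mathcal J$ be any set of at least $2\sqrt p$ columns. Let $\mathcal B$ be the set of vectors with $s$ nonzero coordinates, each satisfying $|\beta_j|\ge cr_j$. Then*

$$\inf_{\hat S}\sup_{\boldsymbol\beta^*\in\mathcal B}P(\hat S\cap\mathcal J\ne S\cap\mathcal J)\ge\frac12,\qquad \inf_{\check{\boldsymbol\beta}}\sup_{\boldsymbol\beta^*\in\mathcal B}P\Big(\max_{j\in\mathcal J}\frac{|\check\beta_j-\beta_j^*|}{r_j}\ge\frac c2\Big)\ge\frac12.$$

*(ii) Suppose also that $\|\mathbf f_i\|_2\le B$ for all $i$, and let $D\ge1$. If a selector recovers $S$ with probability at least $1/2$ whenever $|S|=s$ and $|\beta_j^*|=Dr_j$ on $S$, then $n\ge c_Ds\log p$, where $c_D>0$ depends only on $B$ and $D$.*

This noise satisfies Assumption 3 once $B$ exceeds a constant depending on $\tau$.

**Remark 1.** Suppose the coordinates of $\boldsymbol\xi$ are independent, but the noise also depends on columns that are not heavy. The proof still gives the conclusions of Theorem 1 for each coordinate $j$ that is heavy or satisfies the independence requirement in Assumption 4(b). Hence heteroscedasticity driven by active covariates causes no false positives. Lemma A4 does not use that requirement at all. For $h\le s\ell/n$, it gives $\sum_j|\tilde\beta_j-\beta_j^*|/r_j\lesssim s$ with the same probability.

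## 5. Examples

Solving (3) gives the rates in Table 1. Different columns may belong to different rows of the table.

**Table 1.** The optimal coordinatewise rate and selection threshold.

| Law of $\xi_j$ | Order of $V_j(u)$ | Order of $r_j$ |
|---|---|---|
| Finite variance | $u^{-2}$ | $(\ell/n)^{1/2}$ |
| Student $t_2$ | $u^{-2}\log u$ | $\{\ell/(n\log(n/\ell))\}^{1/2}$ |
| Tail of order $u^{-\alpha}$, $0<\alpha<2$ | $u^{-\alpha}$ | $(\ell/n)^{1/\alpha}$ |
| Cauchy | $u^{-1}$ | $\ell/n$ |

For Cauchy components, coefficients of order $\log p/n$ can be selected, and the $\ell_2$ error is $O(\sqrt s\log p/n)$. The size of the factors outside $G$ affects none of these rates.

Assumption 4(a) permits dependence beyond the $k$ factors. Let $\xi_j=\sigma_j\eta_j+\mu_j$, where the $\eta_j$ are independent standard symmetric stable variables with indices in a compact subset of $(0,2)$. Let $(\sigma_j,\mu_j)_{j\le p}$ be uniformly bounded, independent of $(\eta_j)$ and otherwise arbitrarily dependent, with the $\sigma_j$ bounded away from zero. Conditioning first on $(\sigma_l,\mu_l)_{l\le p}$ and $\boldsymbol\eta_{-j}$ verifies (8) and Assumption 2. This covers bounded common volatility and any number of blocks with bounded block effects.

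## 6. Conclusions

Under Assumptions 1–4, the equation $nE\min(1,r_j^2\xi_j^2)=\log p$ determines the order of both the coordinatewise error and the selection threshold. The familiar level $\sqrt{\log p/n}$ is its finite-variance case.

Theorem 1 concerns a new estimator and a random design, so it does not formally contain the deterministic statement of [1]. It assumes $n\le p\log p$, and it does not cover dependent light-tailed idiosyncratic components. The constants have not been optimized, and no numerical study is reported.

## Appendix A

### Appendix A.1. Preliminaries

The constants $c,C$ depend only on $B$, and not on $A$. We first choose $A\ge1$ large, and then $C_0$ large and $h_0$ small. Thus $A(sq+h)$ may be assumed as small as needed, and $p\ge n/\ell\ge C_0$ as large as needed. Note that

$$nq=\sqrt A\,\nu,\qquad \sqrt{nq\ell}=\nu,\qquad nq^{3/2}\le\nu.$$

"With high probability" means with probability at least $1-Cp^{-2}$.

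We use three standard inequalities.

* **Chernoff.** Let $Y$ be a sum of independent $[0,1]$-valued variables. If $EY\ge2m$, then $P(Y\le m)\le e^{-m/6}$. If $EY\le m/2$, then $P(Y\ge m)\le e^{-m/6}$.
* **Bernstein.** Consider a sum of at most $n$ independent variables, each bounded by $C$ and with variance at most $Cq$. For fixed $D$, it lies within $C_D\nu$ of its mean with probability at least $1-2p^{-D}$.
* **Symmetrization and contraction** ([21], Lemma 6.3 and Theorem 4.12). Let $(\phi_i,\mathbf a_i)$ be independent, where $\mathbf a_i$ is bounded and $\phi_i$ is a 1-Lipschitz function with $\phi_i(0)=0$. For a norm $\|\cdot\|$, let $Y$ be the supremum over $\|\boldsymbol\Delta\|\le\varrho$ of the absolute deviation of $\sum_i\phi_i(\mathbf a_i^{\mathrm T}\boldsymbol\Delta)$ from its mean. For independent random signs $\sigma_i$ and $\eta>0$,

$$Ee^{\eta Y/\varrho}\le E\exp\Big(4\eta\Big\|\sum_i\sigma_i\mathbf a_i\Big\|_{\rm dual}\Big). \tag{A1}$$

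Put $a=2/B$. The function $V_j$ is locally Lipschitz, and $-uV_j'(u)=2E[(\xi_j/u)^21\{|\xi_j|\le u\}]$ almost everywhere. Assumption 2 therefore gives

$$\theta^{-2}V_j(u)\le V_j(\theta u)\le\theta^{-a}V_j(u),\qquad u\ge B,\ \theta\ge1. \tag{A2}$$

It also gives, for $u\ge1$ and $|m|\le C$,

$$V_j(u)\ge(Bu)^{-2},\qquad cV_j(u)\le E\min\{1,(\xi_j+m)^2/u^2\}\le CV_j(u). \tag{A3}$$

Indeed, both expectations are at least $(Bu)^{-2}$, and each is at most twice the other plus $2m^2/u^2$. It follows that (3) has a unique solution, with $r_j\le B\sqrt{\ell/n}\le1/B$.

Under either part of Assumption 4,

$$P(|\xi_j|>u\mid\boldsymbol\xi_{-j})\le BV_j(u)\le B(B/u)^a,\qquad u\ge B. \tag{A4}$$

### Appendix A.2. Screening and Calibration

**Lemma A1.** *There are constants $c_0,M,M_1$ such that, with $G^+=\{i:\|\mathbf f_i\|_2\le M_1\}$,*

$$P\Big(i\notin\bigcap_jR_j\Big)\le e^{-cp}\quad(i\in G),\qquad P(i\in R)\le e^{-cp}\quad(i\notin G^+).$$

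**Proof.** Put $c_0=1/(4B^3)$. For a unit vector $\mathbf b$, the numbers $(\boldsymbol\Lambda_l^{\mathrm T}\mathbf b)^2$ are at most $B^2$ and have average at least $1/B$. Hence at least $2c_0p$ of them are at least $1/(2B)$.

Choose $M\ge2B^2$ so that the right side of (A4) at $u=M/2$ is at most $c_0/4$. By Azuma's inequality, with probability at least $1-e^{-cp}$, at most $c_0p/2$ coordinates have $|\epsilon_{il}|>M/2$.

On this event, a row $i\in G$ has at most $c_0p/2\le c_0p-1$ entries exceeding $M$ in absolute value. A row with $\|\mathbf f_i\|_2>M_1:=2M\sqrt{2B}$ has at least $3c_0p/2$ such entries. □

Thus the event

$$\mathcal E=\{G\subseteq R_j\subseteq R\subseteq G^+\text{ for all }j\}$$

has high probability. We intersect other events with $\mathcal E$ but never condition on it. Write $m_{ij}=\boldsymbol\Lambda_j^{\mathrm T}\mathbf f_i$, so that $|m_{ij}|\le C$ for $i\in G^+$.

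**Lemma A2.** *For suitable $c_1$, with high probability, the following hold for all $j$.*

*(i) $cq\le V_j(t_j)\le Cq$.*

*(ii) If $j$ is heavy, then it is flagged.*

*(iii) If $j$ is flagged, then $P(|\xi_j|>2t_j\mid\boldsymbol\xi_{-j})\ge cq$ almost surely, with $t_j$ held fixed.*

**Proof.** On $\mathcal E$, the sum in (4) lies between the corresponding sums over $G\cap I_1$ and $G^+\cap I_1$. By (A3), both have expectations of order $nV_j(t)$.

Define $t^-<t^+$ by $V_j(t^-)=C'q$ and $V_j(t^+)=q/C'$, for a large constant $C'$. Chernoff's inequality and monotonicity in $t$ give $t^-<t_j\le2t^+$ on $\mathcal E$, outside an event of probability $2e^{-A\ell/6}$. This proves (i). By (A2), the interval $[t^-,2t^+]$ contains at most $C$ dyadic points.

Fix such a point $t$. It is large by (A3). On $\mathcal E$, the number of exceedances of $3t$ in Step 2 lies between

$$\sum_{i\in G\cap I_1}1\{|\epsilon_{ij}|>4t\}\qquad\text{and}\qquad\sum_{i\in I_1}1\{|\epsilon_{ij}|>2t\}.$$

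If $j$ is heavy, the first sum has mean at least $nV_j(4t)/B^2\ge2c_1A\ell$, for a suitable $c_1$. If $P(|\xi_j|>2t)<c_1q/2$, the second sum has mean at most $c_1A\ell/2$. Chernoff's inequality and a union bound over $j$ and $t$ prove (ii) and the unconditional form of (iii), for large $A$. The conditional form follows from independence in case (b), and directly from (8) in case (a). □

From now on, we condition on a first block for which these conclusions hold. By (A2) and (A3),

$$cq^{-1/2}\le t_j\le Cq^{-B/2}\le p^C,\qquad 1/t_j\le(CA)^{B/2}r_j. \tag{A5}$$

For the last inequality, note that $t_j<1/r_j$ implies $\ell/n\le(t_jr_j)^aV_j(t_j)\le C(t_jr_j)^aA\ell/n$.

In particular, $t_j>M$, and $|m_{ij}|\le t_j/2$ for $i\in G^+$. By (A4), there is a constant $M_2$ such that, for $i\in G^+\setminus I_1$,

$$P(|x_{ij}|>t_j\mid\boldsymbol\epsilon_{i,-j})\le Cq,\qquad P(|x_{ij}|\le M_2\mid\boldsymbol\epsilon_{i,-j})\ge1/2. \tag{A6}$$

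For these $i$, for $j\ge1$, and for $U=z_{ij}$ or $U=v_{ij}$, we also have

$$\inf_mE\big[|t_jU-m|\mid\boldsymbol\epsilon_{i,-j}\big]\ge\frac1{2B},\qquad cq\le\operatorname{Var}U\le EU^2\le Cq. \tag{A7}$$

The first bound follows from Assumption 2 and (A6), because $t_jU=x_{ij}$ when $|x_{ij}|\le t_j$. The last follows from (A3). For the lower bound on the variance, Assumption 2 gives

$$E(t_jU)^2\ge\tfrac12E[\xi_j^21\{|\xi_j|\le t_j/2\}]-C\ge ct_j^2q-C.$$

Write $2\operatorname{Var}(t_jU)=E(t_jU-t_jU')^2$ with an independent copy $U'$, and restrict to $|t_jU'|\le M_2$. This yields $\operatorname{Var}(t_jU)\ge ct_j^2q-C$. The first bound in (A7) yields $\operatorname{Var}(t_jU)\ge(2B)^{-2}$. Together these imply $\operatorname{Var}U\ge cq$.

### Appendix A.3. The Pilot Estimator

For deterministic $\boldsymbol\Delta\in\mathbb R^{p+1}$, put $u_i=\mathbf z_i^{\mathrm T}\boldsymbol\Delta$.

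**Lemma A3.** *For every $i\in G^+\setminus I_1$,*

$$EH(u_i)\ge cq\|\boldsymbol\Delta_S\|_1-Csq, \tag{A8}$$

$$c\max_{j\ge1}\frac{|\Delta_j|}{t_j}\le E|u_i|\le\frac Cn\sum_{l\in G\cap I_2}E|u_l|+Cq\|\boldsymbol\Delta\|_1. \tag{A9}$$

**Proof.** *Inequality (A8) in case (b).* For $j\in S$, let $d_j=\pm(z_{ij}-z_{ij}')/2$. Here the $z_{ij}'$ are independent copies, and the sign is that of $\Delta_j$, taken positive at zero. Put $W=\sum_{j\in S}d_j$. Since $H$ is even and convex,

$$EH(u_i)\ge EH\Big(\sum_{j\in S}|\Delta_j|d_j\Big)\ge\sum_{j\in S}|\Delta_j|\,E[d_j\operatorname{clip}(W/2)]-EW^2/8.$$

The $d_j$ are independent, centered and bounded by one, and their variances are of order $q$. Hence $EW^2\le Csq$, and

$$E[d_j\operatorname{clip}(W/2)]=E\Big[d_j\Big\{\operatorname{clip}\frac W2-\operatorname{clip}\frac{W-d_j}2\Big\}\Big]\ge\tfrac12Ed_j^2\,P(|W-d_j|\le1)\ge cq.$$

*Inequality (A8) in case (a).* By (8) and (A2), there is a small constant $\eta>0$ such that

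$$P(\eta t_j<|x_{ij}|\le t_j\mid\boldsymbol\epsilon_{i,-j})\ge V_j(2\eta t_j)/B-Cq\ge q,\qquad P(|x_{ij}|>\eta t_j/2\mid\boldsymbol\epsilon_{i,-j})\le Cq.$$

Let $x_{ij}'$ be a conditionally independent copy of $x_{ij}$ given $\boldsymbol\epsilon_{i,-j}$. Let $u_i^{(j)}$ be $u_i$ computed with this copy, so that it has the law of $u_i$. For $j\in S$, the events

$$\mathcal A_j=\{\eta t_j<|x_{ij}|\le t_j,\ |x_{ij}'|\le\eta t_j/2,\ |x_{il}|\le\eta t_l/2\text{ for all }l\in S\setminus\{j\}\}$$

are disjoint and have probabilities at least $q/2$. On $\mathcal A_j$, we have $H(u_i)+H(u_i^{(j)})\ge(\eta|\Delta_j|/2-1)_+$. Conditional independence gives $E[1_{\mathcal A_j}H(u_i^{(j)})]\le CqEH(u_i)$. Summing over $j$,

$$(1+Csq)EH(u_i)\ge\frac q2\sum_{j\in S}(\eta|\Delta_j|/2-1)_+,$$

which proves (A8).

*Inequality (A9).* The lower bound follows from (A7) by conditioning on $\boldsymbol\epsilon_{i,-j}$. For the upper bound, let $\varphi_j(x)=(x/t_j)1\{|x|\le t_j\}$ and define

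$$u(\mathbf f)=\sqrt q\Delta_0+\sum_j\Delta_j\varphi_j(\xi_j+\boldsymbol\Lambda_j^{\mathrm T}\mathbf f),\qquad u^\circ(\mathbf f)=\sqrt q\Delta_0+\sum_j\Delta_j\{\varphi_j(\xi_j)+\boldsymbol\Lambda_j^{\mathrm T}\mathbf f/t_j\}.$$

For $\|\mathbf f\|_2\le M_1$, the $j$th terms agree when $|\xi_j|\le t_j/2$, and otherwise differ by at most $3|\Delta_j|$. Thus $E|u(\mathbf f)-u^\circ(\mathbf f)|\le Cq\|\boldsymbol\Delta\|_1$.

For $l\in G\cap I_2$, put $\omega_l=\mathbf g_l^{\mathrm T}(\sum_{m\in G\cap I_2}\mathbf g_m\mathbf g_m^{\mathrm T})^{-1}\mathbf g_i$. Then $\mathbf g_i=\sum_l\omega_l\mathbf g_l$ and $|\omega_l|\le C/n$. Since $u^\circ$ is affine, $u^\circ(\mathbf f_i)=\sum_l\omega_lu^\circ(\mathbf f_l)$. As $u(\mathbf f_l)$ has the law of $u_l$, the triangle inequality completes the proof. □

Let $\theta_0^*=\beta_0^*/\sqrt q$, $\theta_j^*=t_j\beta_j^*$ and $\tilde{\boldsymbol\Delta}=\tilde{\boldsymbol\theta}-\boldsymbol\theta^*$.

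**Lemma A4.** *For suitable $C_1$, with high probability, $q\|\tilde{\boldsymbol\Delta}\|_1\le C\sqrt A(sq+h)$ and*

$$\max_j|\tilde\beta_j-\beta_j^*|+\max_{i\in G^+\cap I_3}E\big[|\mathbf z_i^{\mathrm T}\tilde{\boldsymbol\Delta}|\ \big|\ \tilde{\boldsymbol\Delta}\big]\le\delta:=C\sqrt{A(sq+h)}.$$

**Proof.** We have $y_i-\mathbf z_i^{\mathrm T}\boldsymbol\theta^*=e_i+o_i$, where $o_i=\sum_{j\in S}\beta_j^*x_{ij}1\{|x_{ij}|>t_j\}$. For $i\in G^+\cap I_2$, put

$$\gamma_i=1\{i\in R\}\{\rho_\tau(e_i+o_i-u_i)-\rho_\tau(e_i+o_i)\}.$$

Also put $\mathcal H(\boldsymbol\Delta)=\sum_{i\in G\cap I_2}EH(u_i)$.

*The mean.* When $o_i=0$, the conditional mean of the loss difference is $\int_0^{u_i}(\Phi_i(v)-\tau)\,dv\ge H(u_i)/B$. In all cases the difference is at least $-|u_i|$. Therefore

$$E[\gamma_i\mid\boldsymbol\epsilon_i]\ge1\{i\in R\}\Big\{H(u_i)/B-2|u_i|\sum_{j\in S}1\{|x_{ij}|>t_j\}\Big\}.$$

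If $|x_{ij}|>t_j$, then $z_{ij}=0$, and $i\in R$ is equivalent to $i\in R_j$. The variable $1\{i\in R_j\}|u_i-\Delta_jz_{ij}|$ depends only on $\boldsymbol\epsilon_{i,-j}$. Hence (A6) and (A7) give

$$\begin{aligned}E[1\{i\in R\}|u_i|1\{|x_{ij}|>t_j\}]&\le Cq\,E[1\{i\in R_j\}|u_i-\Delta_jz_{ij}|]\\&\le Cq\big(E[1\{i\in R\}H(u_i)]+1+\sqrt q|\Delta_j|\big).\end{aligned}$$

Since $sq$ is small, we obtain

$$E\gamma_i\ge E[1\{i\in R\}H(u_i)]/(2B)-Csq-Cq^{3/2}\|\boldsymbol\Delta\|_1.$$

For $i\in G$, removing the indicator costs at most $e^{-cp}\|\boldsymbol\Delta\|_1$, by Lemma A1. For the other rows, we discard the nonnegative first term. This gives

$$\sum_iE\gamma_i\ge\mathcal H(\boldsymbol\Delta)/(2B)-Cnsq-C\nu\|\boldsymbol\Delta\|_1.$$

*The deviation.* Fix $\varrho>0$ and let $Y=\sup_{\|\boldsymbol\Delta\|_1\le\varrho}|\sum_i(\gamma_i-E\gamma_i)|$. Apply (A1) with $\eta=1/(4\sqrt A)$. Since $|z_{ij}|\le1$ and $Ez_{ij}^2\le Cq$,

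$$Ee^{\eta Y/\varrho}\le2\sum_{j=0}^p\prod_iE\cosh(z_{ij}/\sqrt A)\le2(p+1)e^{C\ell}.$$

Thus $Y\le C\nu\varrho$ with high probability.

*Localization.* Let $\Gamma(\boldsymbol\Delta)$ be the objective in (5) at $\boldsymbol\theta^*+\boldsymbol\Delta$ minus its value at $\boldsymbol\theta^*$. On $\mathcal E$ and the preceding event, for $\|\boldsymbol\Delta\|_1\le\varrho$,

$$\Gamma(\boldsymbol\Delta)\ge\frac{\mathcal H(\boldsymbol\Delta)}{2B}-C_3\nu\varrho-Cn(sq+h)+C_1\nu\big(\|\boldsymbol\Delta_{-0}\|_1-2\|\boldsymbol\Delta_S\|_1\big). \tag{A10}$$

Here $C_3$ does not depend on $C_1$, $A$ or $\varrho$.

For $i\in G\cap I_2$, we have $\sqrt q|\Delta_0|\le E|u_i|+C\sqrt q\|\boldsymbol\Delta_{-0}\|_1$. Averaging and using $\nu\le nq$ gives

$$\nu\|\boldsymbol\Delta\|_1\le C\sqrt q\sum_{i\in G\cap I_2}E|u_i|+C\nu\|\boldsymbol\Delta_{-0}\|_1.$$

Now use $v|u|\le H(u)+v^2/2$, with $v\le1$ a large constant multiple of $\sqrt q$. For a sufficiently large constant $C_1$, which we now fix,

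$$(C_3+1)\nu\|\boldsymbol\Delta\|_1\le\mathcal H(\boldsymbol\Delta)/(8B)+Cnq+C_1\nu\|\boldsymbol\Delta_{-0}\|_1.$$

By (A8) and $nq=\sqrt A\nu$, for large $A$,

$$2C_1\nu\|\boldsymbol\Delta_S\|_1\le\mathcal H(\boldsymbol\Delta)/(8B)+Cnsq.$$

Substituting these two bounds in (A10) yields

$$\Gamma(\boldsymbol\Delta)\ge\mathcal H(\boldsymbol\Delta)/(4B)+(C_3+1)\nu\|\boldsymbol\Delta\|_1-C_3\nu\varrho-C_4n(sq+h).$$

Take $\varrho=2C_4n(sq+h)/\nu$. Then $\Gamma>0$ on the sphere $\|\boldsymbol\Delta\|_1=\varrho$. Since $\Gamma$ is convex and $\Gamma(\mathbf 0)=0$, minimizers exist and all lie inside this sphere. This proves the first claim.

Finally, $\Gamma(\tilde{\boldsymbol\Delta})\le0$ gives $\mathcal H(\tilde{\boldsymbol\Delta})\le Cn(sq+h)$. By Jensen's inequality, $n^{-1}\sum_{i\in G\cap I_2}E|u_i|$, evaluated at $\boldsymbol\Delta=\tilde{\boldsymbol\Delta}$, is at most $C\sqrt{sq+h}$. The second claim follows from (A9). □

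### Appendix A.4. The Factor Adjustment

**Lemma A5.** *Suppose the coordinates of $\boldsymbol\xi$ are independent, and put $\zeta_{ij}=v_{ij}-Ev_{ij}$. For suitable $\kappa$ and $C_2$, with high probability, every unflagged $j$ satisfies*

$$\sum_{i\in J_j}|w_{ij}-\zeta_{ij}|\le C\nu.$$

**Proof.** *The matrix estimator.* Choose $\kappa$ so that $P(|\xi_l|>\kappa/16)\le1/20$ for all $l$ and $|m_{il}|\le\kappa/8$ for $i\in G^+$. The continuous function $\mu\mapsto E\operatorname{clip}((\xi_l-\mu)/\kappa)$ is positive at $-\kappa/8$ and negative at $\kappa/8$. Let $\mu_l$ be a root between these points. The matrix $L_{il}^*=m_{il}+\mu_l$ has rank at most $k+1$ and satisfies the constraint in (6).

Consider matrices $\mathbf D$ on the deterministic rows $G^+\cap I_3$ with $\|\mathbf L^*+\mathbf D\|_{\max}\le\kappa/4$. Let $\Omega(\mathbf D)$ be the Huber loss of (6), summed over these rows, at $\mathbf L^*+\mathbf D$ minus its value at $\mathbf L^*$. The expectation of each summand has derivative zero at $D_{il}=0$. Throughout the feasible interval, its second derivative is at least $P(|\xi_l|\le\kappa/16)\ge1/2$. Hence $E\Omega(\mathbf D)\ge\|\mathbf D\|_F^2/4$.

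An $n\times p$ matrix $\boldsymbol\sigma$ of independent signs satisfies $P\{\|\boldsymbol\sigma\|_2>C(\sqrt{n+p}+x)\}\le2e^{-x^2}$ ([22], Theorem 4.4.5). Thus $Ee^{4\|\boldsymbol\sigma\|_2}\le e^{C\sqrt{n+p}}$. Applying (A1) entrywise to $\Omega/\kappa$, with $\eta=1$, shows that

$$\sup_{\|\mathbf D\|_*\le\varrho}|\Omega(\mathbf D)-E\Omega(\mathbf D)|\le C\varrho\sqrt{n+p}$$

with probability at least $1-e^{-\sqrt p}$. Take a union bound over the $O(\ell)$ dyadic radii in $[1,2\kappa np]$. For a constant $C_2$ and $\lambda'=C_2\sqrt{n+p}$, with high probability, all feasible $\mathbf D$ satisfy

$$\Omega(\mathbf D)\ge\|\mathbf D\|_F^2/4-\lambda'(1+\|\mathbf D\|_*).$$

On $\mathcal E$, this applies to $\mathbf D=\hat{\mathbf L}-\mathbf L^*$, extended by zero outside $R\cap I_3$. With all matrices restricted to $R\cap I_3$, optimality in (6) gives

$$\|\mathbf D\|_F^2/4\le\lambda'(1+\|\mathbf D\|_*)+2\lambda'(\|\mathbf L^*\|_*-\|\mathbf L^*+\mathbf D\|_*).$$

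As in [23], let $\mathbf D''$ be the projection of $\mathbf D$ onto the matrices whose row and column spaces are orthogonal to those of $\mathbf L^*$, and put $\mathbf D'=\mathbf D-\mathbf D''$. Then $\operatorname{rank}\mathbf D'\le2(k+1)$, $\|\mathbf D'\|_F\le\|\mathbf D\|_F$, and $\|\mathbf L^*+\mathbf D''\|_*=\|\mathbf L^*\|_*+\|\mathbf D''\|_*$. The right side above is therefore at most $\lambda'+3\lambda'\|\mathbf D'\|_*\le\lambda'+C\lambda'\|\mathbf D\|_F$. Consequently,

$$\|\hat{\mathbf L}-\mathbf L^*\|_F\le C\sqrt{n+p}\le C\sqrt{p\ell}.$$

*The projections.* On $\mathcal E$, the set $J_j$ contains $G\cap I_3$. By Assumption 1, the restriction of $\mathbf L^*$ to $J_j$, after centering, has rank $k$ and $k$th singular value at least $c\sqrt{np}$. Since $n/\ell$ is large, Weyl's inequality shows that Step 4 retains exactly $k$ singular vectors. Let $\mathbf P_j$ project onto the span of the constant vector and the factor columns on $J_j$. Wedin's inequality gives $\|\hat{\mathbf P}_j-\mathbf P_j\|_2\le C\sqrt{\ell/n}$.

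With $\bar{\mathbf v}_j=(Ev_{ij})_{i\in J_j}$, write

$$\mathbf w_j-\boldsymbol\zeta_j=(\mathbf P_j-\hat{\mathbf P}_j)\mathbf v_j+(\mathbf I-\mathbf P_j)\bar{\mathbf v}_j-\mathbf P_j\boldsymbol\zeta_j.$$

With high probability, each term has Euclidean norm at most $C\sqrt{q\ell}$ for all $j$:

1. Chernoff's inequality, applied to the sum over $G^+\cap I_3$, gives $\|\mathbf v_j\|_2^2\le Cnq$. This bounds the first term.
2. For $|m|\le t_j/2$, the derivative of $m\mapsto E\operatorname{clip}((\xi_j+m)/t_j)$ lies between $(1-Cq)/t_j$ and $1/t_j$. Hence $Ev_{ij}$ is within $Cq/t_j\le Cq^{3/2}$ of an affine function of $\mathbf f_i$. The second term has norm at most $C\sqrt n\,q^{3/2}\le C\sqrt{q\ell}$.
3. The third term has norm at most $\sqrt{B/n}\,\|\sum_{i\in G^+\cap I_3}1\{i\in R_j\}\mathbf g_i\zeta_{ij}\|_2$. The summands are independent, and they are centered because membership in $R_j$ is independent of $\epsilon_{ij}$. Bernstein's inequality bounds this expression by $C\nu/\sqrt n=C\sqrt{q\ell}$.

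The Cauchy–Schwarz inequality now gives the bound $C\sqrt{nq\ell}=C\nu$. □

### Appendix A.5. Proof of Theorem 1

Condition also on a second block for which Lemma A4 holds. The rows of $I_3$ remain independent, and the grids are now fixed. Take $c_2=1/(16M_2)$ and $h_0\le1/8$. Since $\delta$ and $1/t_j$ are small, every grid point $b$ satisfies $|b-\beta_j^*|\le2c_2$.

Put $d=b-\beta_j^*$. The argument of $\psi_h$ in (7) equals $e_i-D_{ij}-dx_{ij}$, where

$$D_{ij}=\sum_{0\le l\le p,\ l\ne j}\tilde\Delta_lz_{il}-\sum_{l\in S\setminus\{j\}}\beta_l^*x_{il}1\{|x_{il}|>t_l\}$$

depends only on $\boldsymbol\epsilon_{i,-j}$.

Let $i\in G^+\cap I_3$. The second sum is nonzero with probability at most $Csq$. Given $\boldsymbol\epsilon_{i,-j}$, with probability at least $1/2$ we have $|\tilde\Delta_jz_{ij}|\le M_2\delta\le1/16$. The first sum therefore exceeds $1/8$ in absolute value with probability at most $2P(|\mathbf z_i^{\mathrm T}\tilde{\boldsymbol\Delta}|>1/16)\le32\delta$. Together with Lemma A1, this gives

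$$P(|D_{ij}|>1/8)\le C\delta,\qquad \sum_{i\in G^+\cap I_3}P(i\in R_j,\ |D_{ij}|\le1/8)\ge\frac n{2B}. \tag{A11}$$

Define

$$\Psi_i(u)=-E[\psi_h(e_i-u)\mid\boldsymbol\epsilon_i]=E_Z\Phi_i(u-hZ)-\tau.$$

This function is nondecreasing and bounded by one in absolute value. By Assumption 3, it increases at rate at least $1/B$ on $[-7/8,7/8]$, and $\operatorname{sign}(u)\Psi_i(u)\ge1/(2B)$ for $|u|\ge5/8$.

Put $w_{ij}^\circ=w_{ij}$ for flagged $j$, and $w_{ij}^\circ=\zeta_{ij}$ otherwise. Let

$$T_j^\circ(b)=\sum_{i\in G^+\cap I_3}1\{i\in R_j\}w_{ij}^\circ\psi_h(e_i-D_{ij}-dx_{ij}).$$

We claim that, at every grid point with $|d|\ge1/t_j$,

$$-\operatorname{sign}(d)\,ET_j^\circ(b)\ge cnq. \tag{A12}$$

We treat $d>0$; the other case is the same with signs reversed.

*Flagged columns.* If $|D_{ij}|\le1/8$ and $w_{ij}\ne0$, then $|dx_{ij}|>1$, so $w_{ij}\Psi_i(D_{ij}+dx_{ij})\ge1/(2B)$. In all cases, this product is at least $-|w_{ij}|$. Both bounds hold pointwise, however $\Psi_i$ depends on $\boldsymbol\epsilon_i$. By Lemma A2 and (A6),

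$$cq\le P(w_{ij}\ne0\mid\boldsymbol\epsilon_{i,-j})\le Cq.$$

Hence (A11) gives $-ET_j^\circ(b)\ge cnq-C\delta nq$, which proves (A12).

*Unflagged columns.* Such a column is not heavy. Assumption 4(b) therefore holds, and $\Psi_i$ depends only on $\boldsymbol\epsilon_{i,-j}$. Let $(x',v')$ be an independent copy of $(x_{ij},v_{ij})$. Conditionally on $\boldsymbol\epsilon_{i,-j}$,

$$E[\zeta_{ij}\Psi_i(D_{ij}+dx_{ij})]=\tfrac12E\big[(v_{ij}-v')\{\Psi_i(D_{ij}+dx_{ij})-\Psi_i(D_{ij}+dx')\}\big].$$

The integrand is nonnegative by monotonicity. If $|D_{ij}|\le1/8$ and $|x'|\le M_2$, then $|D_{ij}+dx'|\le1/4$. The term in braces then has absolute value at least

$$B^{-1}\min(1/2,\ d|x_{ij}-x'|)\ge|v_{ij}-v'|/(4B).$$

Thus, on $\{|D_{ij}|\le1/8\}$, the conditional expectation is at least $\operatorname{Var}(v_{ij})/(16B)\ge cq$. Now (A11) proves (A12).

By (A5), there are at most $p^C$ pairs $(j,b)$. The summands of $T_j^\circ(b)$ are independent and bounded, with variances at most $Cq$. Bernstein's inequality, the event $\mathcal E$ and Lemma A5 show that, with high probability,

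$$|T_j(b)-ET_j^\circ(b)|\le C\nu\quad\text{for all }(j,b).$$

Lemma A5 is needed only if some column is unflagged, in which case its hypothesis holds. Since $nq=\sqrt A\nu$, a large $A$ gives

$$T_j(b)>0\ \text{ if }b\le\beta_j^*-1/t_j,\qquad T_j(b)<0\ \text{ if }b\ge\beta_j^*+1/t_j.$$

Because $c_2-\delta\ge1/t_j$, the two endpoints of the grid lie in these two regions. Bisection therefore returns a point with $-2/t_j<b_j-\beta_j^*<1/t_j$. It follows that $\hat\beta_j=0$ when $\beta_j^*=0$, and that $|\hat\beta_j-\beta_j^*|<4/t_j$ for all $j$.

By (A5), $4/t_j\le C_0r_j$ for large $C_0$. The total failure probability is at most $Cp^{-2}\le1/p$. The norm bounds and sign recovery follow immediately. □

### Appendix A.6. Proof of Theorem 2

Take $\beta_0^*=0$. The Kullback–Leibler divergence between standard Cauchy laws whose locations differ by $d$ is $\log(1+d^2/4)$ [24]. For $u\ge B$, (A2) gives

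$$E\log(1+\xi_j^2/u^2)\le V_j(u)+\int_1^\infty P(|\xi_j|>\theta u)\frac{2\,d\theta}\theta\le(1+B)V_j(u). \tag{A13}$$

We use Fano's inequality in the following form. If an index is uniform on $N$ values, every estimator of it errs with probability at least $1-(\bar K+\log2)/\log N$. Here $\bar K$ is the average divergence of the data laws from any fixed reference law.

*(i)* Choose a set $J$ of $k$ indices maximizing $|\det(r_l\boldsymbol\Lambda_l)_{l\in J}|$. By Cramer's rule, for every $j$,

$$r_j\boldsymbol\Lambda_j=\sum_{l\in J}\pi_{jl}r_l\boldsymbol\Lambda_l,\qquad|\pi_{jl}|\le1.$$

Choose $S_0\supseteq J$ of size $s-1$, and put $\beta_l^0=r_l1\{l\in S_0\}$. Fix $\eta\in(0,1/2]$. For $j\in\mathcal J\setminus S_0$, obtain $\boldsymbol\beta^j$ from $\boldsymbol\beta^0$ by adding $\eta r_j$ to coordinate $j$ and subtracting $\eta\pi_{jl}r_l$ from each coordinate $l\in J$. Its support is $S_0\cup\{j\}$, and $|\beta_l^j|\ge\eta r_l$ on this set.

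The factors cancel in the difference:

$$\mathbf x_i^{\mathrm T}(\boldsymbol\beta^j-\boldsymbol\beta^0)=\eta\Big(r_j\epsilon_{ij}-\sum_{l\in J}\pi_{jl}r_l\epsilon_{il}\Big).$$

For $m$ real numbers, $\log\{1+(\sum_lu_l)^2\}\le m\sum_l\log(1+u_l^2)$. By (A13), (A2) and (3), the divergence of the law under $\boldsymbol\beta^j$ from that under $\boldsymbol\beta^0$ is at most

$$Cn\sum_{l\in J\cup\{j\}}V_l\big(1/(\eta r_l)\big)\le C\eta^a\ell.$$

There are at least $\sqrt p$ alternatives. For a small constant $\eta$, Fano's inequality shows that every estimator of $j$ has average error probability at least $1/2$. Correct recovery of $S\cap\mathcal J$ identifies $j$. So does any estimate with $\max_{l\in\mathcal J}|\check\beta_l-\beta_l^j|/r_l<\eta/2$. This proves (i) with $c=\eta$.

*(ii)* Draw $S$ uniformly among the sets of size $s$, and give its coefficients independent random signs. Use $\boldsymbol\beta^*=\mathbf 0$ as the reference, and put $\omega=s\ell/n$.

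Fix $S$ and $i$, and write $Y_j=r_jx_{ij}$. Jensen's inequality over the signs bounds the average divergence for observation $i$ by

$$E\log\Big(1+D^2\sum_{j\in S}Y_j^2\Big)\le E\log\Big(1+D^2\sum_{j\in S}\min(1,Y_j^2)\Big)+E\log\max\Big(1,\max_{j\in S}Y_j^2\Big).$$

By (A2) and (A3), $E\min(1,Y_j^2/\theta^2)\le C\theta^{-a}\ell/n$ for $\theta\ge1$. The right side is therefore at most

$$\log(1+CD^2\omega)+\int_1^\infty\min(1,C\omega\theta^{-a})\frac{2\,d\theta}\theta\le C_D\log(2+\omega).$$

Since $\log\binom ps\ge s\ell/2$, convexity of the divergence and Fano's inequality imply

$$s\ell/4\le3nC_D\log(2+\omega)+\log2.$$

Dividing by $n$ shows that $\omega$ is bounded by a constant depending only on $B$ and $D$. □
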